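\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\BR}{BR}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Worst Verifying Selection in Ambiguous Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ambiguous persuasion, a distribution over sets of posteriors does not determine the sender's payoff. One also needs a selection of posteriors that averages to the prior. \citet{cheng2021} takes the best selection and obtains a concavification. This note takes the worst. With $n\geq 2$ states and a full-support prior, the resulting value is a supremum of concavifications, one for each direction in which beliefs can be distorted. If the action set is finite, or if best responses are unique, the sender keeps at least a share $1-1/n$ of her gain over full disclosure. With an arbitrary compact metric action set she keeps at least one half. Both constants are sharp for every $n$ and every such prior. Deciding whether she loses anything in a finite game is NP-hard.
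\end{abstract}

\section{Introduction}

\citet{bll2019} (BLL) study a sender who commits to a set of experiments. Both players have maxmin preferences \citep{gs1989}, and the receiver updates experiment by experiment \citep{pires2002}, so each message leaves him with a set of posteriors. \citet{cheng2021} recasts the sender's problem as a choice among distributions over such sets. The constraint is that some selection of one posterior from each set, called a \emph{verifying selection}, averages to the prior. This leads to a concavification like that of \citet{kg2011}.

The analogy with Bayesian persuasion is incomplete in one respect. A distribution over posteriors determines the sender's payoff. A distribution over sets can have many verifying selections, with different payoffs. Cheng uses the best one, as is appropriate for a sender who builds the device herself. Suppose instead that she can specify only the distribution of the receiver's beliefs, and someone else supplies a device that meets the specification. A maxmin sender should then use the worst selection. How much can she guarantee?

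For a given distribution the guarantee can be poor. In an example with $n$ states, an optimal distribution pays $n$ under its best selection and $1$ under another. I show that redesigning the distribution limits the loss, and I determine by how much.

The first result is a formula. It is enough to use distributions with a single verifying selection, in which every distortion of the receiver's belief raises the expectation of one common random variable. The guaranteed value is found by concavifying for each such variable and then optimizing over the variable. Performing these two operations in the opposite order gives Cheng's value.

The second result bounds the cost of this change of order. If the action set is finite, or the receiver's optimal action is unique at each belief, the sender keeps a share $1-1/n$ of her gain over full disclosure. The reason is that she needs only $n$ sets of posteriors, and any $n-1$ of them can be given a common direction at negligible cost. For general compact action sets the share is $1/2$. Neither constant can be improved. I also identify classes of games with no loss, and show that recognizing the absence of loss in a finite game is NP-hard.

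I know of no earlier analysis of the worst verifying selection. Later work on ambiguous persuasion changes the receiver's decision rule to an ex-ante one \citep{cheng2020,ckmr2024}, but lets the sender choose the device. \citet{ll2024} consider changes of experiment that preserve an observable marginal, made by the sender in her own interest. \citet{dp2022} let an adversary give a Bayesian receiver additional information. Averages of sets of posteriors appear in \citet{doval2024} and \citet{lim2026}, who study when they are consistent with prior beliefs. The closest results in form are those of \citet{at2026} on Bayesian persuasion with $k$ messages. They write the value as a supremum of concavifications over affine slices and, for nonnegative payoffs, bound the share lost by removing a $(k+1)$st message by $2/(k+1)$. Here the number of messages is unrestricted, and the constraint arises from the multiplicity of selections.

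Section \ref{results} defines the guaranteed value and states the theorems. Section \ref{construction} relates this value to ambiguous devices and gives the proofs.

\section{The Main Results}\label{results}

\subsection{Setup}

The state space $\Omega$ has $n\geq2$ elements, and the common prior $p_0$ has full support. Write $e_\omega$ for the belief concentrated on $\omega$. The action set $A$ is a compact metric space, and the payoffs $u_S,u_R:A\times\Omega\to\R$ are continuous. For $f\in\Delta(A)$ and $x\in\R^\Omega$, put
\[
U_i(f,x)=\sum_{\omega}x(\omega)\int u_i(a,\omega)\,df(a),\qquad i\in\{S,R\}.
\]
Actions are identified with point masses.

Let $\mathcal K(\Omega)$ be the family of nonempty closed convex subsets of $\Delta(\Omega)$. For $P\in\mathcal K(\Omega)$, the receiver's optimal strategies and the sender's payoff at a posterior $p$ are
\[
\bar f(P)=\arg\max_{f\in\Delta(A)}\min_{q\in P}U_R(f,q),
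\qquad
s(P,p)=\max_{f\in\bar f(P)}U_S(f,p).
\]
The set $\bar f(P)$ is nonempty, compact and convex, and $s(P,\cdot)$ is continuous and convex. Write $\BR(q)=\bar f(\{q\})$.

Distributions $\mu$ over $\mathcal K(\Omega)$ have finite support throughout. A \emph{selection} assigns a point $\varphi(P)\in P$ to each $P\in\supp\mu$. It is \emph{verifying} if $\sum_P\mu(P)\varphi(P)=p_0$. The verifying selections form a compact convex set $\Phi_\mu$, and $\mu$ is \emph{verifiably Bayes plausible} (VBP) if $\Phi_\mu\neq\emptyset$. The payoff from a selection is
\[
V_S(\mu,\varphi)=\sum_P\mu(P)\,s(P,\varphi(P)).
\]
These notions are from \citet{cheng2021}, who maximizes $V_S$ over both arguments.

\begin{definition}
The \textbf{guarantee} of a VBP distribution $\mu$ and the \textbf{guaranteed value} of the game are
\[
\underline V_S(\mu)=\min_{\varphi\in\Phi_\mu}V_S(\mu,\varphi),
\qquad
W(p_0)=\sup_{\mu\text{ VBP}}\underline V_S(\mu).
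\]
\end{definition}

By the minimax theorem, $\underline V_S(\mu)$ is unchanged if the sender must recommend a strategy in each $\bar f(P)$ before the selection is chosen. Proposition \ref{devices} shows that $W(p_0)$ is also her value when she names a distribution and an adversary picks a device that induces it.

\subsection{The Concavification}

For a bounded function $w$ on $\Delta(\Omega)$, let $\hat w(p_0)$ be the supremum of $\sum_i\tau_iw(p_i)$ over finite convex combinations $\sum_i\tau_ip_i=p_0$. Theorem 2.1 of \citet{cheng2021} identifies the value of ambiguous persuasion, understood here as a supremum, with $\hat v(p_0)$, where
\[
v(p)=\sup\{s(P,p):P\in\mathcal K(\Omega),\ p\in P\}.
\]
For $\lambda\in\R^\Omega$, define
\[
v_\lambda(p)=\sup\{s(P,p):P\in\mathcal K(\Omega),\ p\text{ is the only minimizer of }q\mapsto\lambda\cdot q\text{ on }P\}.
\]
At $\lambda=0$ only $P=\{p\}$ qualifies, so $v_0$ is the value function of Bayesian persuasion. For every $\lambda$ one has $v_0\leq v_\lambda\leq v$.

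\begin{theorem}\label{formula}
The guaranteed value is
\[
W(p_0)=\sup_{\lambda\in\R^\Omega}\hat v_\lambda(p_0).
\]
It is approached by distributions that are supported on at most $n$ points or segments and have exactly one verifying selection.
\end{theorem}

Section \ref{triples} shows that $v=\sup_\lambda v_\lambda$. Thus $\hat v$ lets the direction $\lambda$ vary with the posterior, while $W$ uses one direction for all posteriors. Constant vectors $\lambda$ can be ignored, and $v_\lambda$ is unaffected by adding a constant to $\lambda$ or multiplying it by a positive number. With two states only two directions remain, so $W$ is the larger of two concavifications.

\subsection{The Loss}

Let $D(p)=\sum_\omega p(\omega)v_0(e_\omega)$ be the payoff from full disclosure. Call a game \emph{regular} if $A$ is finite, or if the receiver has a unique optimal action at every belief.

\begin{theorem}\label{bound}
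\leavevmode
\begin{enumerate}[(i)]
\item In every regular game,
\[
W(p_0)-D(p_0)\geq\Big(1-\frac1n\Big)\big(\hat v(p_0)-D(p_0)\big).
\]
\item In every game,
\[
W(p_0)-D(p_0)\geq\frac12\big(\hat v(p_0)-D(p_0)\big).
\]
\end{enumerate}
For every $n\geq2$ and every full-support $p_0$, equality holds in (i) for some finite game, and in (ii) for some game. In both games $\hat v(p_0)>D(p_0)=0$.
\end{theorem}

In particular, $W(p_0)\geq(1-1/n)\hat v(p_0)$ in regular games with $u_S\geq0$. The game that attains (i) also gives the following.

\begin{corollary}\label{nonconcave}
For every $n\geq2$ there is a finite game in which $W$ is not concave on the full-support priors. Hence no single value function has $W$ as its concavification at all these priors.
\end{corollary}

The last two results concern when the loss is zero. Call a state $\omega^*$ \emph{redundant} if there are $\beta\in\Delta(\Omega\setminus\{\omega^*\})$ and $c\geq0$ such that $u_R(a,\omega^*)=U_R(a,\beta)+c$ for all $a\in A$. This places no restriction on $u_S$.

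\begin{theorem}\label{noloss}
Each of the following conditions implies $W(p_0)=\hat v(p_0)$:
\begin{enumerate}[(i)]
\item $u_S(a,\omega)=g(a)+h(\omega)$ for some functions $g$ and $h$;
\item the game is regular and has a redundant state;
\item $A$ is finite and $n>|A|^3$.
\end{enumerate}
\end{theorem}

Condition (ii) covers regular games with $\Omega\subset\R$ and $n\geq3$ in which $u_R$ is affine in the state or equals $-(a-\omega)^2$. To see this, write an intermediate state as the mean of a distribution $\beta$ on the two extreme states. Then take $c=0$ in the affine case and $c$ equal to the variance of $\beta$ in the quadratic case.

\begin{theorem}\label{hard}
Given a finite game with rational payoffs and a rational full-support prior, it is NP-hard to decide whether $W(p_0)=\hat v(p_0)$. This holds even for games in which $\hat v(p_0)$ is known to be zero.
\end{theorem}

\section{The Construction}\label{construction}

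\subsection{Information Structure}

An experiment $\pi$ maps states to distributions over a finite set of messages. It is described by the vectors $x^\pi_m(\omega)=p_0(\omega)\pi(m|\omega)$, which can be any nonnegative vectors summing to $p_0$. Write $x_m^\pi=\tau_\pi(m)p_m^\pi$, where $\tau_\pi(m)$ is the probability of $m$ and $p_m^\pi$ is the posterior.

An \emph{ambiguous device} $\Pi$ is a nonempty closed convex set of experiments that all send the same messages with positive probability. Other messages are discarded. Message $m$ yields the set $P_m=\{p_m^\pi:\pi\in\Pi\}\in\mathcal K(\Omega)$, and the value of the device is
\[
V(\Pi)=\min_{\pi\in\Pi}\sum_m\tau_\pi(m)\,s(P_m,p_m^\pi).
\]
Say that $\Pi$ \emph{induces} $\mu$ if $\sum_{m:P_m=P}\tau_\pi(m)=\mu(P)$ for every $P$ and every $\pi\in\Pi$. Let $\ri$ denote relative interior.

\begin{proposition}\label{devices}
\leavevmode
\begin{enumerate}[(i)]
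\item Some device induces $\mu$ if and only if some $\varphi\in\Phi_\mu$ satisfies $\varphi(P)\in\ri P$ for all $P\in\supp\mu$.
\item In that case, $\underline V_S(\mu)=\inf\{V(\Pi):\Pi\text{ induces }\mu\}$.
\item $W(p_0)$ is the supremum of $\underline V_S(\mu)$ over the distributions induced by devices.
\end{enumerate}
\end{proposition}

Part (i) adds a qualification to Proposition 3.5 of \citet{cheng2021}. For instance, the point mass on a nondegenerate segment with endpoint $p_0$ is VBP but can only be approximated. The device in the proof is a variant of BLL's synonyms and of Cheng's dilation step.

\begin{proof}
Suppose $\Pi$ induces $\mu$. Each $\pi\in\Pi$ gives a verifying selection
\[
\varphi_\pi(P)=\frac{1}{\mu(P)}\sum_{m:P_m=P}x_m^\pi .
\]
Convexity of $s(P,\cdot)$ implies
\begin{equation}\label{jensen}
\sum_m\tau_\pi(m)\,s(P_m,p_m^\pi)\geq V_S(\mu,\varphi_\pi)\geq\underline V_S(\mu).
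\end{equation}
Take $\pi\in\ri\Pi$. For each $\pi'\in\Pi$, the experiment $\pi$ is a mixture, with positive weights, of $\pi'$ and some member of $\Pi$. So for each $q\in P_m$, the posterior $p_m^\pi$ is a mixture, with positive weights, of $q$ and some member of $P_m$. This means that $p_m^\pi\in\ri P_m$. Since $\ri P$ is convex, $\varphi_\pi(P)\in\ri P$.

Conversely, let $\varphi\in\Phi_\mu$ select from the relative interiors. Choose $\varepsilon\in(0,1/2]$ such that $(\varphi(P)-\varepsilon q)/(1-\varepsilon)\in P$ for all $P\in\supp\mu$ and $q\in P$. Use two messages $(P,1)$ and $(P,2)$ for each $P$, and let $\Pi$ consist of all experiments with
\[
x_{P,1}+x_{P,2}=\mu(P)\varphi(P),
\qquad
x_{P,1},x_{P,2}\in\{tq:t\geq\varepsilon\mu(P),\ q\in P\}.
\]
This set is closed and convex, and every message has positive probability. By the choice of $\varepsilon$, both messages yield exactly the set $P$. Thus $\Pi$ induces $\mu$, which proves (i).

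In this device $\varphi_\pi=\varphi$ for all $\pi$, and the first inequality in \eqref{jensen} is an equality when $x_{P,1}=x_{P,2}$ for all $P$. Hence $V(\Pi)=V_S(\mu,\varphi)$. When verifying selections from the relative interiors exist, they are dense in $\Phi_\mu$. Together with \eqref{jensen}, this proves (ii).

For (iii), fix a VBP distribution $\mu$ and $\kappa\in(0,1)$. Mix a verifying selection with any selection from the relative interiors, putting weight $\eta>0$ on the latter. The result selects from the relative interiors, and its mean $p_\eta$ tends to $p_0$ as $\eta\to0$. Since $p_0$ has full support, $\tilde p_\eta=(p_0-(1-\kappa)p_\eta)/\kappa$ is a belief for small $\eta$. By (i), some device induces
\[
\mu_\eta=(1-\kappa)\mu+\kappa\,\delta_{\{\tilde p_\eta\}}.
\]
Every verifying selection of $\mu_\eta$ restricts to a selection on $\supp\mu$ with $\mu$-mean $p_\eta$. All limit points of these restrictions lie in $\Phi_\mu$. By compactness and continuity,
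\[
\liminf_{\eta\to0}\underline V_S(\mu_\eta)\geq(1-\kappa)\underline V_S(\mu)+\kappa\min u_S.
\]
Let $\kappa\to0$.
\end{proof}

\subsection{Admissible Triples}\label{triples}

Only two points of a set of posteriors matter below: the belief $p$ at which the sender evaluates the receiver's strategy, and a belief $q$ to which that strategy is a best response.

\begin{definition}
A triple $(f,p,q)\in\Delta(A)\times\Delta(\Omega)^2$ is \textbf{admissible} if $f\in\BR(q)$ and $U_R(f,p-q)\geq0$. An admissible triple is \textbf{strict} if $U_R(f,p-q)>0$. It is \textbf{$\lambda$-aligned} if either $q=p$ or $\lambda\cdot(q-p)>0$.
\end{definition}

The next lemma is the standard saddle-point description of maxmin behavior. \citet{cheng2020} uses the same idea in the ex-ante model.

\begin{lemma}\label{saddle}
Each $P\in\mathcal K(\Omega)$ contains a point $q_P$ such that $(f,p,q_P)$ is admissible for all $f\in\bar f(P)$ and $p\in P$. Conversely, if $(f,p,q)$ is admissible, then $f\in\bar f([p,q])$.
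\end{lemma}

\begin{proof}
Let $q_P$ minimize $\max_{f'}U_R(f',\cdot)$ on $P$. For $f\in\bar f(P)$,
\[
\min_{p\in P}U_R(f,p)\leq U_R(f,q_P)\leq\max_{f'}U_R(f',q_P).
\]
The outer terms are equal by the minimax theorem, which proves the first claim. If $(f,p,q)$ is admissible, then $f$ guarantees $U_R(f,q)$ on the segment $[p,q]$, and no strategy earns more than this at $q$.
\end{proof}

It follows that $v(p)$ is the supremum of $U_S(f,p)$ over admissible triples $(f,p,q)$, and $v_\lambda(p)$ is the supremum over $\lambda$-aligned ones. Every admissible triple is aligned with $\lambda=q-p$, so $v=\sup_\lambda v_\lambda$.

A \emph{scheme} is a finite list of entries $(\tau_i,f_i,p_i,q_i)$ with $\tau_i\geq0$, $\sum_i\tau_ip_i=p_0$, and each $(f_i,p_i,q_i)$ admissible. Its payoff is $\sum_i\tau_iU_S(f_i,p_i)$. It is $\lambda$-aligned if all its triples are. Thus $\hat v(p_0)$ is the supremum of the payoffs of all schemes, and $\hat v_\lambda(p_0)$ is the supremum over $\lambda$-aligned schemes.

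For fixed triples, choosing the weights is a bounded linear program with $n$ equality constraints. It has a solution with at most $n$ positive weights. Allowing zero weights, both suprema can therefore be taken over schemes with exactly $n$ entries.

\subsection{Characterizing the Guaranteed Value}

\begin{proof}[Proof of Theorem \ref{formula}]
Take a $\lambda$-aligned scheme with at most $n$ entries, all of positive weight. Put $P_i=[p_i,q_i]$ and $\mu=\sum_i\tau_i\delta_{P_i}$. The point $p_i$ is the only minimizer of $\lambda$ on $P_i$. So $\varphi(P_i)=p_i$ is well defined even if some segments coincide, and it is a verifying selection. Any other selection $\psi$ has $\sum_P\mu(P)\,\lambda\cdot\psi(P)>\lambda\cdot p_0$, and hence is not verifying. By Lemma \ref{saddle},
\[
\underline V_S(\mu)=V_S(\mu,\varphi)\geq\sum_i\tau_iU_S(f_i,p_i).
\]
This gives $W(p_0)\geq\sup_\lambda\hat v_\lambda(p_0)$, using only distributions of the stated kind.

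For the reverse inequality, let $\mu$ be VBP, and take the points $q_P$ from Lemma \ref{saddle}. Choose $\varphi\in\Phi_\mu$ to minimize
\[
\sum_{P\in\supp\mu}\|q_P-\varphi(P)\|.
\]
Put $d_P=q_P-\varphi(P)$ and $J=\{P:d_P\neq0\}$. Suppose $\sum_P\alpha_Pd_P=0$ for a probability vector $\alpha$ supported in $J$. For small $t>0$, the point
\[
\varphi(P)+t\,\frac{\alpha_P}{\mu(P)}\,d_P
\]
lies in $[\varphi(P),q_P]\subseteq P$. These points form a verifying selection with a strictly smaller sum of distances, a contradiction.

So zero is outside the convex hull of $\{d_P:P\in J\}$. By separation, some $\lambda$ satisfies $\lambda\cdot d_P>0$ for all $P\in J$; if $J$ is empty, any $\lambda$ does. Then $(f,\varphi(P),q_P)$ is $\lambda$-aligned for every $P\in\supp\mu$ and every $f\in\bar f(P)$. Consequently,
\[
\underline V_S(\mu)\leq V_S(\mu,\varphi)\leq\sum_P\mu(P)\,v_\lambda(\varphi(P))\leq\hat v_\lambda(p_0).\qedhere
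\]
\end{proof}

\subsection{Perturbing a Scheme}

The lower bounds come from aligning a scheme by small changes. Such changes need not preserve the mean exactly.

\begin{lemma}\label{approx}
Fix a scheme $(\tau_i,f_i,p_i,q_i)_i$. Suppose that for every $\varepsilon>0$ there are a vector $\lambda$ and $\lambda$-aligned triples $(f_i',p_i',q_i')$ with
\[
\|p_i'-p_i\|<\varepsilon,\qquad U_S(f_i',p_i')>U_S(f_i,p_i)-\varepsilon\qquad\text{for all }i.
\]
Then $W(p_0)$ is at least the payoff of the scheme.
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1)$. Since $p_0$ has full support,
\[
\tilde p=p_0-\frac{1-\kappa}{\kappa}\sum_i\tau_i(p_i'-p_i)
\]
is a belief for small $\varepsilon$. Give the new triples weights $(1-\kappa)\tau_i$, and give weight $\kappa$ to $(f,\tilde p,\tilde p)$ for some $f\in\BR(\tilde p)$. This is a $\lambda$-aligned scheme. By Theorem \ref{formula},
\[
W(p_0)\geq(1-\kappa)\Big(\sum_i\tau_iU_S(f_i,p_i)-\varepsilon\Big)+\kappa\min u_S.
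\]
Let $\varepsilon\to0$ and then $\kappa\to0$.
\end{proof}

Call an admissible triple $(f,p,q)$ \emph{distorted} if $f\notin\BR(p)$. An undistorted triple can be replaced by $(f,p,p)$, which is aligned with every $\lambda$. A strict triple remains strict when $p$ moves slightly in any direction within $\Delta(\Omega)$. In regular games, one of these two options is always available at negligible cost.

\begin{lemma}\label{strict}
In a regular game, let $(f,p,q)$ be distorted and let $\varepsilon>0$. There is a strict triple $(f',p,q')$ with $U_S(f',p)>U_S(f,p)-\varepsilon$.
\end{lemma}

\begin{proof}
The beliefs in $[p,q]$ at which $f$ is optimal form a closed set that contains $q$ and excludes $p$. Replace $q$ by the point of this set nearest to $p$. The triple remains admissible.

For $t\in(0,1)$, put $q_t=q+t(p-q)$ and choose an action $a_t\in\BR(q_t)$. Then $U_R(a_t,q_t)>U_R(f,q_t)$, while $U_R(a_t,q)\leq U_R(f,q)$. Subtracting gives
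\begin{equation}\label{slope}
U_R(a_t,p-q)>U_R(f,p-q)\geq0.
\end{equation}

Suppose optimal actions are unique. Then $f$ is a pure action, and $a_t\to f$ as $t\to0$ by compactness and continuity. Since $p-q_t=(1-t)(p-q)$, the triple $(a_t,p,q_t)$ is strict. A small $t$ gives the required payoff.

Suppose $A$ is finite. Then some action $b$ equals $a_t$ along a sequence $t\to0$, so $b\in\BR(q)$. By \eqref{slope}, the triple $((1-\eta)f+\eta b,p,q)$ is strict for all $\eta\in(0,1)$. A small $\eta$ gives the required payoff.
\end{proof}

\begin{proposition}\label{free}
In a regular game, $W(p_0)$ is at least the payoff of every scheme with at most $n-1$ distorted entries.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. Replace each undistorted triple by $(f_i,p_i,p_i)$. Replace each distorted one by a strict triple $(f_i',p_i,q_i')$ from Lemma \ref{strict}, losing less than $\varepsilon/2$. For all $p_i'$ in some neighborhood $N_i$ of $p_i$ in $\Delta(\Omega)$, the triple $(f_i',p_i',q_i')$ is strict and satisfies the two inequalities of Lemma \ref{approx}.

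Choose the points $p_i'\in N_i$ one at a time so that the vectors $q_i'-p_i'$ are linearly independent. At each step at most $n-2$ vectors have been chosen, so the forbidden points lie in an affine subspace of dimension at most $n-2$. Such a subspace cannot contain $N_i$, which has dimension $n-1$.

By linear independence, some $\lambda$ satisfies $\lambda\cdot(q_i'-p_i')=1$ for all these entries. All triples are now $\lambda$-aligned, and Lemma \ref{approx} applies.
\end{proof}

\subsection{Bounding the Loss}

For the examples below, write $\rho(q)=\max_\omega\,(q(\omega)-p_0(\omega))$. The coordinates of $q-p_0$ sum to zero, so
\begin{equation}\label{rho}
\rho(q)\geq0,\qquad\|q-p_0\|_1\leq2n\rho(q).
\end{equation}

\begin{proof}[Proof of Theorem \ref{bound}]
\emph{The inequalities.} Take a scheme with $n$ entries, and put
\[
G_i=\tau_i\big(U_S(f_i,p_i)-D(p_i)\big),\qquad G=\sum_iG_i.
\]
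Its payoff is $D(p_0)+G$. To \emph{disclose} entry $i$ is to replace it by the entries $(\tau_ip_i(\omega),f_\omega,e_\omega,e_\omega)$ for $\omega\in\Omega$, where $f_\omega$ is the sender's preferred element of $\BR(e_\omega)$. The new entries are undistorted and aligned with every $\lambda$. The payoff changes by $-G_i$.

For (i), disclose an entry with $G_i\leq G/n$. At most $n-1$ distorted entries remain, so Proposition \ref{free} gives $W(p_0)\geq D(p_0)+(1-1/n)G$.

For (ii), choose $\lambda$ orthogonal to none of the nonzero vectors $q_i-p_i$. The entries with $\lambda\cdot(q_i-p_i)\geq0$ are $\lambda$-aligned, and the others are $(-\lambda)$-aligned. In one of the two groups the $G_i$ sum to at least $G/2$. Keep that group and disclose the other. Theorem \ref{formula} gives $W(p_0)\geq D(p_0)+G/2$.

In both cases, take the supremum over schemes.

\medskip
\emph{Equality in (i).} Let $\Omega=\{1,\dots,n\}$ and write $x_j(p)=p(j)/p_0(j)$. Fix a parameter $\gamma$ with $0\leq\gamma<\min_j(1-p_0(j))$. For each state $j$ there are two actions $a_j$ and $b_j$, with expected payoffs
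\begin{align*}
U_R(a_j,p)&=p(j)-p_0(j)+\gamma, & U_S(a_j,p)&=x_j(p),\\
U_R(b_j,p)&=2\big(p(j)-p_0(j)\big), & U_S(b_j,p)&=0
\end{align*}
at each belief $p$. If some $a_j$ is optimal at $q$, then $\rho(q)+\gamma\geq2\rho(q)$, so $\rho(q)\leq\gamma$. This fails at every degenerate belief, and hence $D(p_0)=0$.

The entries $(p_0(j),a_j,e_j,p_0)$ form a scheme with payoff $n$. Since $v\leq\sum_jx_j$ and each $x_j$ is linear with $x_j(p_0)=1$, it follows that $\hat v(p_0)=n$.

Fix a nonconstant $\lambda$ and normalize it so that the numbers $w_j=\lambda_jp_0(j)$ satisfy $\sum_jw_j^+=\sum_jw_j^-=1$. Here $w_j^+$ and $w_j^-$ are the positive and negative parts. In particular, $\lambda\cdot p_0=0$ and $|w_j|\leq1$. Define
\[
H(p)=\sum_j(1-w_j^+)\,x_j(p),
\qquad\text{so that}\qquad
H(p)+\lambda\cdot p=\sum_j(1-w_j^-)\,x_j(p).
\]
All coefficients in both sums are nonnegative, and each $x_j$ has coefficient one in at least one of them. Therefore
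\[
\max_jx_j(p)\leq H(p)+\max\{\lambda\cdot p,0\}.
\]

Let $(f,p,q)$ be $\lambda$-aligned. If $f$ uses no action $a_j$, then $U_S(f,p)=0\leq H(p)$. Otherwise $\rho(q)\leq\gamma$, and \eqref{rho} gives
\[
\lambda\cdot p\leq\lambda\cdot q=\lambda\cdot(q-p_0)\leq C\gamma,
\qquad C=\frac{2n}{\min_jp_0(j)}.
\]
Thus $v_\lambda\leq H+C\gamma$. Since $H$ is linear and $H(p_0)=n-1$, Theorem \ref{formula} and inequality (i) give
\begin{equation}\label{tight}
n-1\leq W(p_0)\leq n-1+C\gamma.
\end{equation}
Taking $\gamma=0$ gives equality in (i).

\medskip
\emph{Equality in (ii).} Keep the notation $x_j$ and put $\sigma(p)=\sum_{j\geq3}p(j)$. Let $A$ consist of the interval $[-1,1]$ and two isolated actions $a_1,a_2$. For $t\in[-1,1]$ and $j\in\{1,2\}$, set
\begin{align*}
U_R(t,p)&=2t\big(x_1(p)-x_2(p)\big)-t^2-\sigma(p), & U_S(t,p)&=0,\\
U_R(a_j,p)&=-2\sigma(p), & U_S(a_j,p)&=x_j(p).
\end{align*}
Comparison with $t=0$ and with small $t$ shows that $a_j$ is optimal at $q$ only if $\sigma(q)=0$ and $x_1(q)=x_2(q)$. The only such belief is $q^*=p_0(\cdot\,|\{1,2\})$, where the optimal actions are $0$, $a_1$ and $a_2$. Hence $D(p_0)=0$.

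Use the entries $(p_0(j),a_j,e_j,q^*)$ for $j=1,2$ and reveal the remaining states. This scheme pays $2$. Since $v\leq x_1+x_2$, one has $\hat v(p_0)=2$.

Now let $(f,p,q)$ be $\lambda$-aligned, with $f$ using $a_1$ or $a_2$. Then $q=q^*$ and
\[
0=U_R(f,q^*)\leq U_R(f,p)\leq-\sigma(p).
\]
So $p=q^*+\theta(e_1-e_2)$ for some $\theta$. If $\lambda_1\leq\lambda_2$, alignment forces $\theta\geq0$, and then $x_2(p)\leq x_1(p)$. Thus $v_\lambda\leq x_1$. If $\lambda_2\leq\lambda_1$, the same argument gives $v_\lambda\leq x_2$. In either case $\hat v_\lambda(p_0)\leq1$. Together with inequality (ii), this gives $W(p_0)=1$.
\end{proof}

The first game, with $\gamma=0$, is the example from the introduction. The distribution that puts weight $p_0(j)$ on $[e_j,p_0]$ pays $n$ if the endpoints $e_j$ are selected, and $1$ if $p_0$ is selected from every segment.

In that game Bayesian persuasion is worth $1$, because $v_0$ equals $1$ at $p_0$ and $0$ elsewhere. Since $n-2<(1-1/n)(n-1)$, the benchmark $D(p_0)$ in (i) cannot be replaced by the Bayesian value.

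Sharpness does not depend on actions that are optimal only at ties. When $\gamma>0$, each $b_j$ is uniquely optimal at $e_j$, and each $a_j$ is uniquely optimal at $(1-t)p_0+te_j$ for small $t>0$. By \eqref{tight}, these games approach the bound as $\gamma\to0$.

\begin{proof}[Proof of Corollary \ref{nonconcave}]
Fix the payoffs of the first game with $\gamma=0$. For $t\in(0,1)$, consider the full-support priors $p^j=(1-t)e_j+tp_0$, which satisfy $\sum_jp_0(j)p^j=p_0$. The triple $(a_j,p^j,p_0)$ is admissible, so Theorem \ref{formula} gives $W(p^j)\geq v(p^j)\geq x_j(p^j)$. For small $t$,
\[
\sum_jp_0(j)W(p^j)\geq(1-t)n+t>n-1=W(p_0).\qedhere
\]
\end{proof}

\subsection{Games without Loss}

\begin{proof}[Proof of Theorem \ref{noloss}]
Theorem \ref{formula} gives $W(p_0)\leq\hat v(p_0)$. It remains to show that $W(p_0)$ is at least the payoff of any given scheme.

Under (i), let $\mu=\sum_i\tau_i\delta_{[p_i,q_i]}$. This distribution is VBP: from each segment in its support, select the weighted average of the points $p_i$ of the entries that produce it. Every $\varphi\in\Phi_\mu$ has the same payoff
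\[
V_S(\mu,\varphi)=h\cdot p_0+\sum_i\tau_i\max_{f\in\bar f([p_i,q_i])}\int g\,df.
\]
By Lemma \ref{saddle}, this is at least the payoff of the scheme.

Under (ii) or (iii), I claim that some state $\omega^*$ has the following property. For each strict triple $(f,p,q)$ there is a strict triple $(f',p,q')$ with $q'(\omega^*)=0$ and $U_S(f',p)\geq U_S(f,p)$.

The claim suffices. Replace undistorted triples by $(f_i,p_i,p_i)$. To each distorted triple, apply Lemma \ref{strict} and then the claim, and move $p_i$ slightly toward $e_{\omega^*}$. The new triple is strict and has $p_i'(\omega^*)>0=q_i'(\omega^*)$. All triples are therefore aligned with $\lambda=-e_{\omega^*}$, and Lemma \ref{approx} applies.

To prove the claim under (ii), let $\omega^*$ be the redundant state. Put $f'=f$ and
\[
q'=q+q(\omega^*)(\beta-e_{\omega^*}).
\]
Moving from $q$ to $q'$ lowers the receiver's payoff from every action by the same amount $c\,q(\omega^*)\geq0$. So $f$ remains optimal and the triple remains strict.

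Under (iii), consider the sets $F\subseteq A$ with one or two elements for which the polytope $Q_F=\{q:F\subseteq\BR(q)\}$ is nonempty. Fix $a\in F$. Apart from nonnegativity, $Q_F$ is defined by $|A|$ linear constraints: total mass one, and one comparison of $a$ with each other action. Hence $U_R(a,\cdot)$ has a minimizer $q_F$ on $Q_F$ with at most $|A|$ nonzero coordinates. There are at most $|A|^2$ sets $F$. As $n>|A|^3$, some state $\omega^*$ lies outside the support of every $q_F$.

Given a strict triple $(f,p,q)$, maximize $U_S(f',p)$ over $f'\in\BR(q)$ subject to $U_R(f',p-q)\geq U_R(f,p-q)$. The feasible set contains $f$ and is a simplex cut by one half-space. So some maximizer $f'$ has a support $F$ with at most two elements. Then $q\in Q_F$, $f'\in\BR(q_F)$, and
\[
U_R(f',q_F)\leq U_R(f',q)<U_R(f',p).
\]
Take $q'=q_F$.
\end{proof}

The final proof adapts the connection between subset sums and degenerate transportation problems used by \citet{ckm1982}.

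\begin{proof}[Proof of Theorem \ref{hard}]
An instance of \textsc{Subset Sum} consists of positive integers $z_1,\dots,z_k$ with sum $Z$, and an integer $T$ with $0<T<Z$. Deciding whether some of the $z_j$ sum to $T$ is NP-complete \citep{karp1972}.

\medskip
\emph{The game.} Let $\Omega=\{\ell,r,1,\dots,k\}$, so that $n=k+2$. Let $p_0$ be proportional to $(Z,T,z_1,\dots,z_k)$. Let $\mathcal E$ consist of $\{\ell\}$ and the pairs $\{\ell,j\}$ and $\{r,j\}$ for $1\leq j\leq k$. Write $p_E$ for the uniform belief on $E\in\mathcal E$.

For each $E\in\mathcal E$ there is an action $a_E$. If $E=\{\ell\}$, it pays the receiver $0$ in state $\ell$. If $E$ is a pair, it pays him $-1$ in the numbered state of $E$ and $1$ in the other state of $E$. Outside $E$ it pays him the constant that makes $U_R(a_E,p_0)=0$.

For each state $\omega$ there is also an action $b_\omega$, with
\[
U_R(b_\omega,q)=K\big(q(\omega)-p_0(\omega)\big),
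\qquad K=1+2n\max_{E,\omega'}|u_R(a_E,\omega')|.
\]
The sender's payoffs are
\[
u_S(a_E,\omega')=-u_R(a_E,\omega')-\mathbf 1\{\omega'\notin E\},
\qquad
u_S(b_\omega,\omega')=-u_R(b_\omega,\omega')-1.
\]
The game is rational and can be written down in polynomial time.

At $p_0$ every action pays the receiver zero. At $q\neq p_0$, \eqref{rho} gives
\[
U_R(a_E,q)=U_R(a_E,q-p_0)<K\rho(q)=\max_\omega U_R(b_\omega,q).
\]
So the actions $a_E$ are optimal exactly at $p_0$. Also, every admissible triple satisfies $U_R(f,p)\geq K\rho(q)\geq0$, and hence $U_S(f,p)\leq0$.

Suppose an admissible triple has $U_S(f,p)=0$. Then $U_R(f,p)=0$, the strategy $f$ uses no $b_\omega$, and $\supp p\subseteq E$ for every $a_E$ that it uses. If $\supp p$ has two elements, then $f=a_E$ for $E=\supp p$, and so $p=p_E$. The beliefs $e_r$ and $e_j$ would give $U_R(f,p)=1$ and $U_R(f,p)=-1$, respectively. The only other possibility is $p=e_\ell$. In all cases $p=p_E$ for some $E\in\mathcal E$. Conversely, each $(a_E,p_E,p_0)$ is admissible and pays the sender zero.

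Consider a representation of $p_0$ as a mixture of the beliefs $p_E$. Let $y_j\in[0,1]$ be the fraction of state $j$ that is pooled with $r$. The mass of state $r$ is matched exactly when
\begin{equation}\label{subset}
\sum_jz_jy_j=T.
\end{equation}
The pairs $\{\ell,j\}$ then use $Z-T$ of the $Z$ units of state $\ell$, so $p_{\{\ell\}}$ has positive weight. Every $y\in[0,1]^k$ satisfying \eqref{subset} gives such a representation. Taking $y_j=T/Z$ shows that $\hat v(p_0)=0$.

\medskip
\emph{A subset sum implies no loss.} A solution $y\in\{0,1\}^k$ of \eqref{subset} gives a scheme with payoff zero and $k+1=n-1$ entries. By Proposition \ref{free}, $W(p_0)=0$.

\medskip
\emph{No loss implies a subset sum.} Suppose $W(p_0)=0$. By Theorem \ref{formula}, there are vectors $\lambda^\nu$ with $\lambda^\nu\cdot p_0=0$ and $\|\lambda^\nu\|=1$, and $\lambda^\nu$-aligned schemes with $n$ entries whose payoffs tend to zero. Pass to a subsequence along which the vectors and all entries converge. Admissibility is a closed condition. The limit is therefore a vector $\lambda\neq0$ and a scheme $(\tau_i,f_i,p_i,q_i)_i$ with payoff zero.

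Take an entry with $\tau_i>0$. It has $U_S(f_i,p_i)=0$, so $p_i$ is one of the beliefs $p_E$, and $f_i$ uses no $b_\omega$. For large $\nu$, the strategy $f_i^\nu$ thus uses some action $a_E$, which forces $q_i^\nu=p_0$. Alignment gives $\lambda^\nu\cdot p_i^\nu\leq0$, and hence $\lambda\cdot p_i\leq0$. Since $\sum_i\tau_i\,\lambda\cdot p_i=\lambda\cdot p_0=0$, it follows that $\lambda\cdot p_E=0$ for every $p_E$ of positive weight.

In particular, $\lambda_\ell=0$. If some $y_j$ lay strictly between $0$ and $1$, both $\{\ell,j\}$ and $\{r,j\}$ would have positive weight, giving $\lambda_j=\lambda_r=0$. Every numbered state is pooled with $\ell$ or with $r$, so $\lambda$ would vanish. This is a contradiction. Hence $y\in\{0,1\}^k$, and \eqref{subset} gives the required subset.
\end{proof}

\end{document}
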